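# The Bit Depth of Identifiability in Sparse Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how finely sparse sources must be quantized for the spark condition to guarantee uniqueness in dictionary learning. With $m$ dictionary elements and sparsity $k$, the threshold is $(1+o(1))\log_2 m$ bits per coefficient when $k\to\infty$ and $k=m^{o(1)}$. Above it, polynomially many codes robustly identify every dictionary satisfying the spark condition. Below it, no amount of data does, and binary $k$-sparse sources can have mixtures that are $O(\sqrt k)$-sparse in an unrelated dictionary. For cyclic supports the threshold rises to $\Theta(k\log m)$ bits and the tolerable noise can be exponentially small. Under a subset sum assumption, uniqueness on these supports cannot be efficiently certified even when it holds.

**Index Terms**

identifiability, dictionary learning, sparse coding, quantization, spark condition, combinatorial matrix theory, subset sum

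## I. INTRODUCTION

SPARSE coding explains data $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^n$ through the model

$$\mathbf y_i=A\mathbf a_i+\eta_i,\tag{1}$$

in which the dictionary $A\in\mathbb R^{n\times m}$ and the $k$-sparse codes $\mathbf a_i$ are both unknown and $\eta_i$ is noise. Throughout, $2\le k\le m/2$, logarithms are base two, and $[m]=\{1,\dots,m\}$. If $A$ is known, all noiseless codes are determined exactly when $A$ satisfies the *spark condition* of compressed sensing:

$$\|A\mathbf x\|_2\ge\alpha\|\mathbf x\|_2\quad\text{for all $2k$-sparse }\mathbf x,\tag{2}$$

for some *lower bound* $\alpha>0$. If $A$ is unknown, we can hope to recover its columns only up to order and scale.

**Definition 1.** *A finite set $X$ of $k$-sparse vectors **identifies** $A$ if there are $\varepsilon_0,C_0>0$ with the following property. Whenever $0\le\varepsilon\le\varepsilon_0$, $B\in\mathbb R^{n\times m}$ and $k$-sparse $\mathbf b_{\mathbf a}$ satisfy $\|A\mathbf a-B\mathbf b_{\mathbf a}\|_2\le\varepsilon$ for all $\mathbf a\in X$, there are a permutation matrix $P$ and an invertible diagonal matrix $D$ with*

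$$\|A-BPD\|_2\le C_0\varepsilon,\qquad\|\mathbf a-D^{-1}P^{\top}\mathbf b_{\mathbf a}\|_2\le C_0\varepsilon\quad(\mathbf a\in X).$$

*The set $X$ is **universal** if it identifies every $A$ satisfying (2), for every $n$.*

Following Georgiev et al. [4] and Aharon et al. [5], Hillar and Sommer [3] constructed universal sets for noiseless data. Garfinkle and Hillar [1], [2] allowed noise and used only the family $\mathcal T$ of the $m$ cyclic intervals of length $k$ as supports. These theorems say that the condition needed for compressed sensing is also enough for dictionary learning.

They achieve this with very finely resolved coefficients. The construction of [1] places $k\binom mk$ codes in general linear position on each support. At most $k-1$ such codes can agree in their first two entries, so at least $\frac k2\log\frac mk$ bits per coefficient are needed. Spike counts, digital symbols and on/off features have far fewer.

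**Problem 1.** *What is the least $q=q(m,k)$ for which some universal set has all its entries in $\{-q,\dots,q\}$?*

For a finite set $Q$ of nonzero reals and a family $\mathcal H\subseteq\binom{[m]}k$, let $\Omega(Q,\mathcal H)$ be the set of vectors whose support belongs to $\mathcal H$ and whose nonzero entries lie in $Q$. We write $\Omega(Q)$ when $\mathcal H=\binom{[m]}k$. Our main result says that the alphabet must be about as large as the dictionary.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold.*

*(a) If $|Q|\ge2mk$, then $N\ge Cm^3k\log(m|Q|)$ independent uniform draws from $\Omega(Q)$ form a universal set with probability at least $1-e^{-m}$.*

*(b) Let $q$ be a positive integer with*

$$\log q\le(1-Ck^{-1/3})\log m-C\log k.\tag{3}$$

*Then there are an integer matrix $A$ satisfying (2) and a matrix $B$ with fewer than $m$ columns, none parallel to a column of $A$, such that $A\mathbf a$ is a combination of $k-1$ columns of $B$ for every $k$-sparse $\mathbf a\in\{-q,\dots,q\}^m$.*

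*Consequently, $\log q(m,k)=(1+o(1))\log m$ whenever $k\to\infty$ and $k=m^{o(1)}$.*

Below the threshold, then, we may observe every possible source on every possible support and still find a smaller, sparser model that shares no element with the true one. We can also say how much sparser it can be. Let $t(m,k,q)$ be the least $t$ for which there are $n$ and $A,B\in\mathbb R^{n\times m}$, with $A$ satisfying (2), such that $A\mathbf a$ is a combination of $t$ columns of $B$ for every $k$-sparse $\mathbf a\in\{-q,\dots,q\}^m$.

**Theorem 2** (Square-root law)**.** *If $\log m\ge\sqrt k\log k$, then for all $q\ge1$, with absolute implied constants,*

$$t(m,k,q)=\Theta\!\left(\sqrt k+\frac{k\log q}{\log(mq)}\right).$$

Theorem 1(a) uses random supports. For the cyclic supports of [1], the high precision used there turns out to be necessary.

**Theorem 3.** *There are absolute constants $c,k_0>0$ such that the following hold for $k\ge k_0$ and $m\ge k^{60}$.*

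*(a) The set $\Omega([m^k],\mathcal T)$ is universal. No set of integer vectors supported within members of $\mathcal T$, with entries of magnitude at most $m^{ck}$, is universal.*

*(b) There are $A$ with unit columns and lower bound $c/\sqrt k$, and $B$ with fewer than $m$ columns, each at an angle of at least $\pi/4$ to the line through any column of $A$, such that every real $\mathbf a$ supported within a member of $\mathcal T$ has a $(k-1)$-sparse $\mathbf b$ with*

$$\|A\mathbf a-B\mathbf b\|_2\le m^{-ck/\log k}\|\mathbf a\|_2.$$

Thus no choice or number of codes on cyclic supports gives stable recovery with polynomial constants, even for polynomially conditioned dictionaries. Table I summarizes the bit depths.

| Supports | Dictionaries | Necessary | Sufficient |
|---|---|---|---|
| unrestricted | all satisfying (2) | $(1-o(1))\log m$ | $\log m+\log k$ |
| unrestricted | column norms at most 1, lower bound $\alpha$ | not determined | $\log(1/\alpha)+O(\log k)$ |
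| cyclic | all satisfying (2) | $ck\log m$ | $k\log m$ |

TABLE I. THE VALUE OF $\log q$ FOR IDENTIFIABILITY, IN THE RANGES OF THEOREMS 1, 5 AND 3 RESPECTIVELY.

A stated aim of [1] is a check which, applied to one sparse coding, confirms that all others agree with it. The question of an efficient check is left open in [2]. We answer it negatively under the following assumption, a low-density case of the one studied in [13], [14].

**Assumption 1** (Decisional subset sum)**.** *For any sequence of moduli with $\log M=\Theta(\nu\log\nu)$, polynomial-size circuits have advantage $\nu^{-\omega(1)}$ in distinguishing $(r_1,\dots,r_\nu,\sum_is_ir_i)$ from a uniform element of $\mathbb Z_M^{\nu+1}$. Here the $r_i\in\mathbb Z_M$ and $s_i\in\{0,1\}$ are independent and uniform.*

Call a circuit with input $(A,X)$ *sound* if, for $A$ satisfying (2), it accepts only when $X$ identifies $A$.

**Theorem 4.** *Let $m=k^{60}$ with $k\to\infty$, and let $X$ consist of $m^4$ independent uniform draws from $\Omega([m^k],\mathcal T)$. Then $X$ is universal with probability at least $1-e^{-m}$. However, there are integer matrices $A$ of polynomial bit size satisfying (2) such that, under Assumption 1, every sound polynomial-size circuit family accepts $(A,X)$ with probability $m^{-\omega(1)}$.*

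We now place these results in the literature. Uniqueness with polynomially many samples is known for complete dictionaries [6], [7], including for random sign coefficients [6]. Recent guarantees for sparse autoencoders [9], [10] place isometry or spark conditions on the competing dictionary, whereas we follow [1]–[3] in leaving it unrestricted. The closest negative result we know is due to Awasthi and Vijayaraghavan [8, Prop. 4.8], who show that sign coefficients can leave four columns ambiguous when the supports are specially restricted. Theorem 1(b) allows all supports and a nearly optimal alphabet.

Dictionary learning and verifying (2) are both hard in the worst case [11], [12]. In Theorem 4 the codes are random, the solution is given, and (2) is promised. Sparse factorizations are also the same objects as linear data structures, for which explicit lower bounds face a known barrier [15].

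Section II proves uniqueness above the threshold and Section III constructs the counterexamples below it. Section IV treats cyclic supports and Section V is a discussion. The lemmas are proved in the Appendices.

## II. DETERMINISTIC UNIQUENESS FOR FINITE ALPHABETS

For $S\subseteq[m]$, write $V_S=\operatorname{Span}\{A_S\}$ for the span of the columns of $A$ indexed by $S$. For subspaces $U,W$, let $d(U,W)$ be the largest distance to $W$ from a point in the unit ball of $U$. We use the standard facts

$$d(U,W)<1\Rightarrow\dim U\le\dim W,\qquad\dim U=\dim W\Rightarrow d(U,W)=d(W,U).\tag{4}$$

Also, a $j$-dimensional subspace of $\mathbb R^k$ contains at most $|Q|^j$ points of $Q^k$, because some $j$ coordinates determine the rest.

**Theorem 5.** *Let $A$ satisfy (2), and assume one of the following:*

1. *$\mathcal H=\binom{[m]}k$ and $|Q|\ge2mk$;*
2. *$\mathcal H=\binom{[m]}k$, the columns of $A$ have norm at most one, and $Q=\{q+1,\dots,2q\}$ with $q\ge96k^{5/2}/\alpha$;*
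3. *$\mathcal H=\mathcal T$ and $|Q|\ge2\binom mk$.*

*Then every $X\subseteq\Omega(Q,\mathcal H)$ omitting at most a fraction $1/(12m)$ of $\Omega(Q,\mathcal H)$ identifies $A$.*

The idea is visible when $k=2$. A true plane $V_S$ contains $|Q|^2$ data points, while the spark condition limits any other plane to $2m|Q|$. A competitor has no more planes at its disposal than $A$ has. Once $|Q|>2m$, it cannot cover all the data if it spends even one plane elsewhere. A comparison of the numbers of true and competing subspaces also appears in [3, Thm. 2], for generic real codes. The following lemma takes the place of genericity.

**Lemma 1** (Main Lemma)**.** *In cases 1 and 2 of Theorem 5, let $W$ be a subspace of dimension at most $k$ that differs from every $V_S$ with $|S|=k$. Then $A\mathbf a\in W$ for at most $\frac35|Q|^k$ vectors $\mathbf a\in\Omega(Q)$.*

We also need a version of [1, Lem. 1] that tolerates missing supports.

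**Lemma 2.** *Let $A$ satisfy (2). Suppose each index lies in exactly $\Delta$ members of $\mathcal H$ and each pair in at most $\lambda$. There are $\delta_0,C'>0$, depending only on $A$ and $k$, with the following property. Suppose that $B\in\mathbb R^{n\times m}$, $\mathcal G\subseteq\mathcal H$ and $\pi:\mathcal G\to\binom{[m]}k$ satisfy*

$$2k|\mathcal H\setminus\mathcal G|<\Delta-\lambda,\qquad d(V_S,\operatorname{Span}\{B_{\pi(S)}\})\le\delta<\delta_0\quad(S\in\mathcal G).$$

*Then $\|A-BPD\|_2\le C'\delta$ for some permutation matrix $P$ and invertible diagonal $D$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 5.* Let $\sigma>0$ be the smallest singular value of any matrix whose columns are at most $k+1$ linearly independent vectors $A\mathbf a$, $\mathbf a\in X$. Take $B$ and $\mathbf b_{\mathbf a}$ as in Definition 1, with $\delta:=\varepsilon\sqrt{k+1}/\sigma<\min(1,\delta_0)$.

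Assign each $\mathbf a\in X$ to a $k$-set $T$ containing the support of $\mathbf b_{\mathbf a}$, and let $W_T$ be the span of the vectors $A\mathbf a$ assigned to $T$. A unit vector in the span of at most $k+1$ independent such vectors has coefficients of $\ell_1$-norm at most $\sqrt{k+1}/\sigma$. It therefore lies within $\delta$ of $\operatorname{Span}\{B_T\}$. By (4),

$$\dim W_T\le k,\qquad d(W_T,\operatorname{Span}\{B_T\})\le\delta.$$

Let $\mathcal G$ consist of the $S\in\mathcal H$ with $V_S=W_T$ for some $T=:\pi(S)$, and put $M=|\mathcal H\setminus\mathcal G|$.

Consider cases 1 and 2. The $V_S$ are distinct, so at most $M$ sets $T$ have $W_T$ different from all of them. By (2), $A\mathbf a\in V_S$ forces $\mathbf a$ to have support $S$. Hence every $\mathbf a\in X$ with support outside $\mathcal G$ is assigned to one of these sets $T$. Lemma 1 gives

$$M-\frac1{12m}\binom mk\le\frac35M.$$

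With $\Delta=\binom{m-1}{k-1}$ and $\lambda=\binom{m-2}{k-2}$, it follows that

$$2kM\le\frac{5k}{12m}\binom mk<\frac{k(m-k)}{m(m-1)}\binom mk=\Delta-\lambda.$$

In case 3 we have $\Delta=k$ and $\lambda=k-1$. If some $S\in\mathcal T$ were not in $\mathcal G$, each $W_T$ would contain at most $|Q|^{k-1}$ data points with support $S$. Then $X$ would omit at least half the codes on $S$, which is a fraction $1/(2m)$ of all codes. So $M=0$.

In every case Lemma 2 yields $A'=BPD$ with $\|A-A'\|_2\le C'\delta$. For small $\varepsilon$, the matrix $A'$ has lower bound $\alpha/2$, and so

$$\tfrac\alpha2\|\mathbf a-D^{-1}P^\top\mathbf b_{\mathbf a}\|_2\le\|A'\mathbf a-B\mathbf b_{\mathbf a}\|_2\le C'\delta\|\mathbf a\|_2+\varepsilon.\qquad\square$$

**Corollary 1.** *In each case of Theorem 5, with probability at least $1-e^{-m}$, a sample of $N\ge Cm^3k\log(m|Q|)$ independent uniform draws from $\Omega=\Omega(Q,\mathcal H)$ identifies simultaneously all $A$ to which that case applies. In particular, Theorem 1(a) holds.*

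*Proof.* We count sign patterns as in [17]. Let $F(A,B,\varepsilon)$ be the set of $\mathbf a\in\Omega$ for which $A\mathbf a$ is within $\varepsilon$ of the span of some $k$ columns of $B$. Write $\Gamma$ for the Gram determinant, with $\Gamma(\emptyset)=1$. Then $\mathbf a\in F$ exactly when

$$\Gamma(B_T)>0\quad\text{and}\quad\Gamma(B_T,A\mathbf a)\le\varepsilon^2\Gamma(B_T)\quad\text{for some }|T|\le k.$$

So $F$ is determined by the signs of $s\le2(m+1)^k|\Omega|$ polynomials of degree at most $k+1$. Their $v\le3m^2$ variables are $\varepsilon^2$ and the entries of the Gram matrix of $[A\ B]$. By Warren's theorem [16], [17], such polynomials realize at most $(8e(k+1)s)^v$ patterns in $\{-,0,+\}^s$.

There are thus $\exp(O(m^2k\log(m|Q|)))$ sets $F$, over all $n$. One that omits more than a fraction $1/(12m)$ of $\Omega$ contains the whole sample with probability at most $e^{-N/(12m)}$. With the stated probability, therefore, Theorem 5 applies to every $F$ containing the sample. There are finitely many such $F$, so for each $A$ the constants in Definition 1 can be chosen uniformly. $\square$

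## III. NON-UNIQUENESS BELOW THE THRESHOLD

Our counterexamples rest on one observation. A matrix with small integer entries can come very close to satisfying (2), and a few extra rows then complete it.

**Lemma 3.** *Let $r\ge2k$ and $2\le g<2k$, and let $p_0$ be a prime with*

$$p_0^{(g+1)(r-2k+g+1)}>(2m)^{2k}.\tag{5}$$

*There are $H\in\{0,\dots,p_0-1\}^{r\times m}$ and a $g\times m$ matrix $G$ of nonzero integers such that $A=\begin{pmatrix}H\\G\end{pmatrix}$ satisfies (2).*

The competitor $B$ reproduces $G\mathbf a$ with $g$ coordinate vectors. Its other columns vanish in the last $g$ rows, so no column of $B$ is parallel to one of $A$. (Zero columns are discarded.) What remains is to represent $H\mathbf a$, an integer vector with entries of magnitude at most $kp_0q$.

The simplest method is table lookup, as in [18]. Suppose the entries of a vector in $\mathbb R^r$ come from a fixed set of at most $2^\ell$ numbers, with $\ell\le\beta$. Split the coordinates into groups of at most $\lfloor\beta/\ell\rfloor$ and list every possible restriction to each group. This represents all such vectors with

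$$\text{at most }r2^\beta\text{ columns and sparsity at most }2r\ell/\beta+1.\tag{6}$$

In both proofs below, $L=\log m$ and $\beta=\lfloor L-2\log k\rfloor$. We take $p_0$ to be the least prime satisfying (5) and bound it by Bertrand's postulate.

*Proof of Theorem 2.* Taking $B=A$ gives $t\le k$. This proves the upper bound if $k$ is bounded or $\log q>L/4$. Otherwise apply Lemma 3 with $r=3k$ and $g=\lceil\sqrt k\rceil$, so that $\log p_0=O(L/\sqrt k)$. For large $k$,

$$\ell:=\log(3kp_0q)=\log q+O(L/\sqrt k)\le L/2\le\beta.$$

By (6), there is a competitor with at most $3m/k+g\le m$ columns and sparsity $g+6k\ell/\beta+1=O(\sqrt k+k\log q/L)$.

For the lower bound, suppose $B$ achieves sparsity $t\le k$. The $q^k$ positive codes on one support are covered by at most $m^t$ subspaces of dimension at most $t$. Hence $q^k\le(mq)^t$, which gives the second term.

For the first term we may assume $k\ge16$, so that $m\ge k^4$. Let $W$ have dimension at most $t$, and let $\mathcal F$ be the family of $k$-sets $S$ with $A\mathbf 1_S\in W$. Put $j=\lfloor k/t\rfloor$ and fix a set $I$ of size $k-j$.

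Greedily list members of $\mathcal F$ containing $I$, each with an element absent from the earlier ones. If we could list $t+1$ of them, their indicators would be independent and supported on at most $k+tj\le2k$ indices. By (2) their images would be independent in $W$, which is impossible. So the members of $\mathcal F$ containing $I$ use at most $tj\le k$ further indices in total. They make up a fraction at most

$$\binom kj\Big/\binom{m-k+j}j\le\Big(\frac k{m-k}\Big)^j\le m^{-j/2}$$

of the $k$-sets containing $I$. Averaging over $I$ gives $|\mathcal F|\le m^{-j/2}\binom mk$. Since $m^t$ such families cover all $k$-sets, $t\ge j/2\ge k/(4t)$. $\square$

Table lookup does not reach the threshold, because it stores no information in the competitor's coefficients. The next lemma does.

**Lemma 4.** *Let $t,t',\beta$ be positive integers, $r=t+t'$ and $R=2^{\lceil\beta/t'\rceil}$. Let $p$ be a prime with*

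$$R\le p,\qquad\log(2t'p)\le\lfloor t\beta/t'\rfloor.\tag{7}$$

*There is a set of at most $t2^\beta+r\log p+1$ vectors such that every $\mathbf y\in\mathbb Z^r$ with $\|\mathbf y\|_\infty\le p$ equals a combination of $t+1$ of them plus $p\mathbf c$, where $\mathbf c\in\mathbb Z^r$ and $\|\mathbf c\|_\infty\le2tR$.*

Lemmas 3 and 4 are proved in Appendix B. They explain where the threshold lies. The vector $H\mathbf a$ holds about $2k\log q$ bits. Each of the competitor's $k$ terms supplies $\log m$ bits through its choice of column and $\log q$ through its coefficient. The two totals agree at $q=m$.

*Proof of Theorem 1(b).* Put $\kappa=k^{-1/3}+(\log k)/L$. Then (3) reads $\log q\le(1-C\kappa)L$. In particular $\kappa\le1/C$, so $k$ is large and $k\le m^{1/C}$. The implied constants below are absolute. We choose a large constant $C_1$ first and $C$ afterwards.

Apply Lemma 3 with $r=2k$ and $g=\lceil k^{2/3}\rceil$. Then $\log p_0=O(\kappa L)$ and $p_0\ge m^{1/k}$. Take a prime $p$ with $kp_0q<p\le2kp_0q$, and set

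$$s=\lceil C_1\kappa k\rceil<k,\qquad t=k-s,\qquad t'=k+s.$$

We have $R\le2m^{1/k}\le p$. Moreover,

$$\lfloor t\beta/t'\rfloor\ge(1-2s/k)\beta-1\ge L-O(C_1\kappa L),\qquad\log(2t'p)\le\log q+O(\kappa L).$$

So (7) holds once $C$ is large compared with $C_1$, and Lemma 4 applies to every $H\mathbf a$.

The entries of the remainder $\mathbf c$ take at most $2^\ell$ values, where $\ell=\log(5tR)=O(\kappa L)$. For large $C$ we have $\ell\le L/2\le\beta$, so (6) represents $\mathbf c$ with $O(\kappa k)$ terms. The total sparsity is

$$t+1+O(\kappa k)+g\le k-s+O(\kappa k)\le k-1$$

for large $C_1$. The number of columns is at most $(t+r)2^\beta+r\log p+1+g\le3m/k+O(kL)<m$. $\square$

## IV. CYCLIC SUPPORTS

Assume that $k$ is large and $m\ge k^{60}$. Cut $[m]$ into consecutive blocks with sizes between $k$ and $2k$, so that each member of $\mathcal T$ meets at most two blocks. For an index $l$, let $J(l)$ be its block and $i(l)\in[2k]$ its position in the block.

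Give $l$ a *label* $\phi(l)=(i(l),\psi(l))$, where $\psi(l)\in[n_0]$ and $n_0=\lceil m^{1/5}\rceil$. For vectors $\mathbf v_1,\dots,\mathbf v_{2k}\in\mathbb R^u$, define the columns of $A$ by

$$A_l=\mathbf e_{\phi(l)}\oplus\big(\mathbf e_{J(l)}\otimes\mathbf v_{i(l)}\big).\tag{8}$$

**Lemma 5.** *There is a choice of $\psi$ for which both of the following hold.*

*(a) With $u=40$ and $\mathbf v_i=(1,i,\dots,i^{39})$, the matrix $A$ satisfies (2).*

*(b) With $u=O(\log k)$ and suitable unit vectors $\mathbf v_i$, it has lower bound $1/(158\sqrt{2k})$.*

We defer the proof to Appendix C.

The competitor $B$ has two kinds of columns. The first are the coordinate vectors of the second summand in (8). The others are the nonzero vectors $h\mathbf e+h'\mathbf e'$, where $\mathbf e,\mathbf e'$ are coordinate vectors of the first summand and $h,h'$ are integers of magnitude at most $K=\lfloor m^{1/5}\rfloor$. Since $2kn_0\le m^{1/4}$, there are at most $um/k+9m^{9/10}<m$ columns. Each lies in a single summand, so none is parallel to a column of $A$.

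Within each interval of $\mathcal T$, fix $2u+1$ disjoint *segments* of length $w=\lfloor k/(2u+1)\rfloor$. Let $\mathbf a$ be supported in the interval and let $I$ be a segment. Suppose $\mathbf h\in\mathbb Z^I$ has $\|\mathbf h\|_\infty\le K$ and $h_j\ne0$. Then

$$\sum_{l\in I}a_l\mathbf e_{\phi(l)}=\sum_{l\in I\setminus\{j\}}\frac{a_l}{h_j}\big(h_j\mathbf e_{\phi(l)}-h_l\mathbf e_{\phi(j)}\big)+\frac{\langle\mathbf h,\mathbf a_I\rangle}{h_j}\mathbf e_{\phi(j)}.$$

Dropping the last term saves one column per segment, while the second summand of $A\mathbf a$ costs at most $2u$ columns. Given one such $\mathbf h^I$ for each segment, we obtain a $(k-1)$-sparse $\mathbf b$ with

$$\|A\mathbf a-B\mathbf b\|_2\le\sum_I|\langle\mathbf h^I,\mathbf a_I\rangle|.\tag{9}$$

*Proof of Theorem 3.* The first claim of (a) is case 3 of Theorem 5. For the rest we use Dirichlet's box principle. The $(K+1)^w$ numbers $\langle\mathbf h,\mathbf a_I\rangle$ with $\mathbf h\in\{0,\dots,K\}^I$ lie in an interval of length $K\|\mathbf a_I\|_1$. Subtracting the vectors of a closest pair gives $\mathbf h^I\ne0$ with $\|\mathbf h^I\|_\infty\le K$ and

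$$|\langle\mathbf h^I,\mathbf a_I\rangle|\le K^{1-w}\|\mathbf a_I\|_1.\tag{10}$$

For (a), use Lemma 5(a), so that $w=\lfloor k/81\rfloor$. If $\mathbf a$ is an integer vector with $\|\mathbf a\|_\infty\le m^{ck}$ and $c$ is small, the left side of (10) is an integer less than one. Then (9) gives $A\mathbf a=B\mathbf b$.

For (b), use Lemma 5(b) and divide $A$ by $\sqrt2$. Each column of $A$ then has half its energy in each summand, which gives the angle. By (9) and (10), the error is at most $\sqrt kK^{1-w}\|\mathbf a\|_2$, and $w$ is at least a constant multiple of $k/\log k$. $\square$

Above the threshold, short integer relations are rare, but they can be planted without being noticed.

*Proof of Theorem 4.* Universality follows from Corollary 1. Take $A$ from Lemma 5(a), and put $q=m^k$, $\nu=\lfloor(w-6)/5\rfloor$ and $z=2\nu+2$. Draw each support uniformly from $\mathcal T$. Fill each segment by the two steps below, and draw all remaining entries on the support uniformly from $[q]$.

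1. Draw $2z+1$ entries uniformly from $[q]$. Choose two whose difference $M$ satisfies $q/k^2<M\le q/z$, and abort if there are none.
2. Draw $\nu+1$ residues modulo $M$. Lift each independently to a uniform member of its class in $[M\lceil q/M\rceil]$. If all lifts are at most $q$, use them as the next $\nu+1$ entries. Otherwise repeat this step, aborting after $\nu$ attempts.

Run the circuit on the resulting $(A,X)$, counting an abort as rejection.

First suppose the residues are uniform. In step 1, an entry falls within $q/k^2$ of an earlier one with conditional probability at most $1/k$. Except with probability $2^{2z+1}k^{-z}$, at least $z+1$ entries do not. These are pairwise more than $q/k^2$ apart, and two of them differ by at most $q/z$. In step 2, an attempt fails with probability at most $(\nu+1)M/q\le1/2$, and a successful attempt is uniform on $[q]^{\nu+1}$. So the output is within total variation distance $m^{-\omega(1)}$ of the sample in the theorem.

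Now suppose the residues come from the subset sum distribution. Unless the procedure aborts, each segment satisfies

$$x_{\nu+1}-\sum_{i\le\nu}s_ix_i=c'M,\qquad c'\in\mathbb Z,\quad|c'|\le\nu q/M\le k^3\le K,$$

where the $x_i$ are the lifts. Since $M$ is a difference of two other entries of the segment, this is a nonzero integer relation with coefficients bounded by $K$. By (9), $B$ codes all the data exactly, and a sound circuit never accepts.

The two experiments differ only in polynomially many draws of residues. Switch these one at a time, fixing the modulus of the switched draw by averaging. As $\log M=\Theta(\nu\log\nu)$, Assumption 1 bounds the effect of each switch on the acceptance probability by $m^{-\omega(1)}$. $\square$

## V. DISCUSSION

Whether the spark condition suffices for dictionary learning depends on the sources. With about $\log m$ bits per coefficient it does, for any choice of quantization levels. For coarser integer sources it does not, even though those sources remain recoverable when the dictionary is known. This bears on the proposal, discussed in [3], that one brain region can learn another's sparse code through a wiring bottleneck. If the code consists of spike counts, injectivity of the wiring on sparse vectors is not enough.

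Conditioning can substitute for precision, provided the supports are diverse. By Corollary 1, the dictionary of Theorem 3(b) is identified by $O(\log k)$-bit codes on random supports. By (10), on cyclic supports it needs a number of bits at least proportional to $k$.

These results have limits. The lower bounds require $m$ to exceed a large power of $k$, and the competitors we build need not satisfy (2). Case 2 of Theorem 5 forces the matrices of Theorem 1(b) to be ill-conditioned near the threshold. We have not optimized the sample size or estimated the constants in Definition 1, and Theorem 4 is conditional. The growth of $q(m,k)$ for fixed $k$, and its size for $k$ proportional to $m$, remain open.

## APPENDIX A: COMBINATORIAL MATRIX THEORY

*Proof of Lemma 1.* Let $\mathcal S$ be the family of supports of the $\mathbf a\in\Omega(Q)$ with $A\mathbf a\in W$. For $S\in\mathcal S$, let $\rho_S$ be the rank of the columns of $A_S$ modulo $W$, so that $\dim(V_S\cap W)=k-\rho_S$. This intersection is nonzero and $V_S\ne W$, so $1\le\rho_S\le k-1$. Support $S$ contributes at most $|Q|^{k-\rho_S}$ codes. It therefore suffices to prove

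$$\sum_{S\in\mathcal S}|Q|^{-\rho_S}\le\frac35.\tag{11}$$

*Case 1.* Suppose $\rho_S=\rho$, and choose $I\subseteq S$ of size $\rho$ whose columns span $V_S$ modulo $W$. Every column of $A_S$ lies in $W+V_I$. This space has dimension at most $k+\rho<2k$, so by (2) it contains at most $k+\rho$ columns of $A$. Given $I$, the $k-\rho$ elements of $S\setminus I$ are thus chosen from at most $k$ indices. The sum in (11) is at most

$$\sum_{\rho\ge1}\binom m\rho\binom k\rho|Q|^{-\rho}\le\sum_{\rho\ge1}\frac{2^{-\rho}}{(\rho!)^2}<\frac35.$$

*Case 2.* Let $\xi$ be a standard Gaussian vector in $W$. Write its orthogonal projection onto $V_S\cap W$ as $A\mathbf x^S$, with $\mathbf x^S$ supported in $S$. Put $\tau=1/(4k^2)$, and let $E_S$ be the event

$$|x^S_l|>\tau\ \text{ for all }l\in S,\qquad\|\xi-A\mathbf x^S\|_2\le\alpha\tau/2.$$

These events are disjoint. If $E_S$ and $E_{S'}$ both held, (2) would give $\|\mathbf x^S-\mathbf x^{S'}\|_2\le\tau$, which fails at any index of $S\setminus S'$.

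Take $\mathbf a\in\Omega(Q)$ with support $S$ and $A\mathbf a\in W$. For $l\in S$, the variable $x^S_l$ is a centered Gaussian with standard deviation at least $|a_l|/\|A\mathbf a\|_2\ge1/(2k)$. So the first condition fails with probability at most $k\cdot2k\tau=1/2$.

The residual $\xi-A\mathbf x^S$ is an independent standard Gaussian in at most $\rho_S$ dimensions. Each of its coordinates has magnitude at most $\alpha\tau/(2\sqrt k)$ with probability at least $\theta:=\alpha/(24k^{5/2})$. Hence $\Pr(E_S)\ge\theta^{\rho_S}/2$, and disjointness gives $\sum_S\theta^{\rho_S}\le2$. Since $|Q|\ge4/\theta$ and $\rho_S\ge1$, the sum in (11) is at most $1/2$. $\square$

*Proof of Lemma 2.* We adapt the intersection argument of [1]. Let $\mu$ be the largest column norm of $A$, and put $C_2=1+2k\mu/\alpha$ and $\delta_0=1/C_2$. By (4), the columns of each $B_{\pi(S)}$ are independent and $d(\operatorname{Span}\{B_{\pi(S)}\},V_S)\le\delta$.

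Let $\mathcal F\subseteq\mathcal G$ be nonempty, and let $\mathbf z$ be a unit vector spanned by the columns of $B$ indexed by $\bigcap_{S\in\mathcal F}\pi(S)$. For each $S\in\mathcal F$, choose $\mathbf x^S$ supported in $S$ with $\|\mathbf z-A\mathbf x^S\|_2\le\delta$. By (2), any two of these vectors differ by at most $2\delta/\alpha$. So each entry of $\mathbf x^S$ outside $\bigcap\mathcal F$ has magnitude at most $2\delta/\alpha$. Deleting those entries and using (4), we obtain

$$\operatorname{dist}(\mathbf z,V_{\bigcap\mathcal F})\le C_2\delta<1,\qquad\Big|\bigcap_{S\in\mathcal F}\pi(S)\Big|\le\Big|\bigcap\mathcal F\Big|.\tag{12}$$

Let $\mathcal F_j=\{S\in\mathcal G:j\in\pi(S)\}$. By (12) its members share an index, so $|\mathcal F_j|\le\Delta$. Since $\sum_j|\mathcal F_j|=m\Delta-k|\mathcal H\setminus\mathcal G|$, every $j$ satisfies

$$|\mathcal F_j|\ge\Delta-k|\mathcal H\setminus\mathcal G|>(\Delta+\lambda)/2>\lambda.$$

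Thus $\bigcap\mathcal F_j$ consists of a single index $l(j)$.

If $l(j)=l(j')$ with $j\ne j'$, both families lie among the $\Delta$ sets containing that index, so they have more than $\lambda$ members in common. By (12) those members share two indices, a contradiction. Hence $l$ is a permutation.

By (12), the sine of the angle between $B_j$ and $A_{l(j)}$ is at most $C_2\delta<1$. So a nonzero multiple of $B_j$ lies within $\mu C_2\delta$ of $A_{l(j)}$, and we may take $C'=\sqrt m\,\mu C_2$. $\square$

## APPENDIX B: INTEGER MATRICES AND COVERINGS

*Proof of Lemma 3.* Choose $H$ uniformly modulo $p_0$. If $2k$ given columns have rank below $2k-g$, some $g+1$ of them lie in the span of the other $2k-g-1$. This has probability at most $2^{2k}p_0^{-(g+1)(r-2k+g+1)}$. By (5) and a union bound, there is an $H$ in which any $2k$ columns have rank at least $2k-g$ modulo $p_0$, and hence over $\mathbb R$.

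For each $2k$-set $S$, the kernel of $H_S$ has dimension at most $g$, so some choice of $G_S$ is injective on it. Therefore $\det(A_S^\top A_S)$ is a nonzero polynomial in the entries of $G$. The product of these polynomials and of all entries of $G$ is nonzero at some integer point. $\square$

*Proof of Lemma 4.* We combine a second-moment estimate for subset sums, as in [13], with a covering by random translates, as in [19].

Give $\beta$ tokens to each $i\in[t]$, and deal all $t\beta$ tokens in order, cyclically, to the indices $j\in[t']$. Let $\beta_{ij}$ be the number passing from $i$ to $j$. Then

$$2^{\beta_{ij}}\le R,\qquad\sum_j\beta_{ij}=\beta,\qquad\sum_i\beta_{ij}\ge\lfloor t\beta/t'\rfloor.$$

Let $\mathcal D_i$ consist of the $2^\beta$ vectors $\mathbf e_i+\sum_jh_{ij}\mathbf e_{t+j}$ with integers $0\le h_{ij}<2^{\beta_{ij}}$. Let $Z\subseteq\mathbb F_p^r$ be the set of sums $\sum_iz_i\mathbf d_i$ with $z_i\in\mathbb F_p$ and $\mathbf d_i\in\mathcal D_i$. A point $(\mathbf z,\mathbf z')$ lies in $Z$ exactly when, for each $j$, some admissible $(h_{ij})_i$ satisfies $\sum_ih_{ij}z_i=z'_j$.

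Fix $j$ and take $(\mathbf z,\mathbf z')$ uniformly at random. By (7) there are at least $2t'p$ admissible vectors $(h_{ij})_i$, and they are distinct modulo $p$. The corresponding variables $\sum_ih_{ij}z_i-z'_j$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that none vanishes is at most $1/(2t')$. A union bound over $j$ gives $|Z|\ge p^r/2$.

Now $\lfloor r\log p\rfloor+1$ random translates of $Z$ miss a given point with probability less than $p^{-r}$. So some such family covers $\mathbb F_p^r$. Our set consists of the $\mathcal D_i$ and the translation vectors, represented in $\{0,\dots,p-1\}^r$.

Every $\mathbf y$ is congruent modulo $p$ to a translation vector plus $\sum_iz_i\mathbf d_i$ with $0\le z_i<p$. This sum has entries in $[0,tRp]$. It therefore differs from $\mathbf y$ by $p\mathbf c$ with $\|\mathbf c\|_\infty\le tR+1\le2tR$. $\square$

## APPENDIX C: THE LABELLED DICTIONARY

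*Proof of Lemma 5.* Labels are distinct within each block. We first find $\psi$ with the following property:

$(*)$ *Every nonempty collection of at most $2k$ blocks contains a block in which at most 39 labels also occur in other blocks of the collection.*

Choose the $\psi(l)$ independently and uniformly. If a collection of $h$ blocks violates $(*)$, at least $40h$ of its indices have shared labels, so at least $20h$ repeat the label of an earlier index in the collection. There are at most $4k^2$ indices, and each is a repeat with conditional probability at most $2k/n_0$. The violation thus has probability at most $(8k^3/n_0)^{20h}\le m^{-2h}$. There are at most $m^h$ such collections and $\sum_{h\ge1}m^{-h}<1$, so a suitable $\psi$ exists.

Let $\mathbf x\ne0$ be $2k$-sparse, and consider the blocks meeting its support. Write $\mathbf f$ for the first summand of $A\mathbf x$, and $\mathbf w_J=\sum_{l\in J}x_l\mathbf v_{i(l)}$ for the part of the second summand belonging to block $J$.

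(a) Suppose $A\mathbf x=0$. Any 40 of the $\mathbf v_i$ are independent, so each block considered holds at least 41 nonzero entries of $\mathbf x$. By $(*)$, some nonzero entry has a label shared with no other. Then $\mathbf f\ne0$, a contradiction.

(b) By Hoeffding's inequality, normalized random sign vectors in dimension $u=O(\log k)$ satisfy $|\langle\mathbf v_i,\mathbf v_j\rangle|\le1/156$ for all $i\ne j$ with positive probability. Fix such vectors. Taking the inner product of $\mathbf w_J$ with $\mathbf v_{i(l)}$ gives

$$|x_l|\le\|\mathbf w_J\|_2+\|\mathbf x_J\|_1/156\qquad(l\in J).$$

We now argue as in the $\ell_1$ analysis of expander matrices [20]. Using $(*)$ repeatedly, order the blocks so that each has at most 39 indices whose labels occur in earlier blocks. Let $E$ be the set of all such indices. Summing the last inequality over $E$,

$$\|\mathbf x_E\|_1\le39\sum_J\|\mathbf w_J\|_2+\tfrac14\|\mathbf x\|_1.$$

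The remaining indices of these blocks have distinct labels, so $\|\mathbf f\|_1\ge\|\mathbf x\|_1-2\|\mathbf x_E\|_1$. At most $2k$ entries of $\mathbf f$ and at most $2k$ of the $\mathbf w_J$ are nonzero. Therefore

$$\tfrac12\|\mathbf x\|_2\le\tfrac12\|\mathbf x\|_1\le\|\mathbf f\|_1+78\sum_J\|\mathbf w_J\|_2\le79\sqrt{2k}\,\|A\mathbf x\|_2.\qquad\square$$
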